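\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Exact Finite-Dimensional Koopman Models\\ for Generative Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when noise can be transported exactly to data by a flow that is
linear in a finite dictionary of observables. On $\R^d$, $d\ge2$, we prove that
any two distinct positive real-analytic probability densities become dilates of
one another after a real-analytic change of coordinates. Every
Gaussian-smoothed data law is therefore generated exactly by $d$ Koopman
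eigenfunctions with one common eigenvalue, however many modes it has. For smooth
densities the same holds with a smooth dictionary, unless they coincide outside
a compact set, in which case every finite dictionary can fail. On a compact
manifold, two densities that cross transversally admit a finite dictionary if
and only if some circle action has all its fixed points where they agree.
Finally, all pairs of densities on a manifold admit one if and only if the
manifold is compact and has a circle action without fixed points. The Koopman
matrix can then be chosen independently of the data.
\end{abstract}

\section{Introduction}

Koopman and Perron--Frobenius (PF) operators describe nonlinear dynamics
linearly, at the price of infinite dimension. Methods such as extended dynamic
mode decomposition (EDMD) \citep{williams} replace them by a matrix acting on a
finite dictionary of observables. This viewpoint has recently entered generative
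modeling. Following the identification of PF operators from density snapshots by
\citet{karimi}, \citet{pfom} proposed Perron--Frobenius operator matching
(PFOM). They model generation by a PF semigroup, derive a Koopman objective
intended for neural operators or EDMD, and name adaptive dictionaries as a
direction for future work. Linear latent dynamics also underlie Koopman
distillation \citep{kdm}, linear maps placed between invertible networks
\citep{linearizer}, population models \citep{koopcell}, and Koopman flow maps
\citep{kfm}.

A basic question behind these methods is whether a finite dictionary can be
exact for nontrivial data. The linearization theory of a \emph{given} system is
discouraging. Several isolated limit sets typically exclude a continuous
injective linearization \citep{liu}. On a compact manifold, a flow is
linearizable by an embedding only if it is part of a torus action
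\citep{kvalheim}. Already for a mixture of two Gaussians, the map produced by
flow matching \citep{lipman} has no finite linearization
(Section~\ref{sec:why}).

A generative model, however, is free to choose its dynamics, since only the
initial and final laws are prescribed. \citet{moser} connects two densities by a
time-dependent flow. \citet{denitti} construct time-independent fields, which in
general are discontinuous, and \citet{beckmann} study time-independent flows
toward singular targets. Linearity in a finite dictionary is much more
restrictive than time independence, and these works do not address it.

We show that the freedom to choose the dynamics is often enough, and we identify
what can go wrong.
\begin{enumerate}
\item[(i)] On $\R^d$, $d\ge2$, a dictionary of the smallest possible size $d$
and a scalar Koopman matrix suffice whenever the two densities differ on an
unbounded set (Theorem~\ref{thm:euclid}). For analytic densities the dictionary
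can be analytic (Theorem~\ref{thm:analytic}).
\item[(ii)] On every compact manifold, and for an open dense set of pairs of
densities, we give a necessary and sufficient condition for a finite dictionary
and characterize its least size (Theorem~\ref{thm:compact}).
\item[(iii)] We classify the manifolds on which every pair admits a finite
dictionary (Theorem~\ref{thm:universal}).
\end{enumerate}

Section~\ref{sec:prel} defines the problem and recalls the classical results we
use. Section~\ref{sec:main} states and proves the theorems,
Section~\ref{sec:ex} applies them to common state spaces, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Koopman and Perron--Frobenius Operators}

Let $M$ be a connected smooth manifold of dimension $d$ without boundary. A flow
$(S_t)_{t\in\R}$ on $M$ acts on observables by $\mathcal K_tf=f\circ S_t$ and on
measures by $\mathcal P_t\rho=(S_t)_\#\rho$. For a diffeomorphism $\Psi$ we
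write $\Psi^*\rho=(\Psi^{-1})_\#\rho$. Smooth means $C^\infty$, and analytic
means real-analytic.

\subsection{Generative Modeling with a Finite Dictionary}

Throughout, the noise $\mu$ and the data $\nu$ are smooth positive probability
densities on $M$, and
\[
 \sigma=\mu-\nu .
\]

\begin{definition}
An \emph{exact Koopman model} of size $K$ for $(\mu,\nu)$ consists of a smooth
embedding $\Phi\colon M\to\R^K$, the dictionary, and a real $K\times K$ matrix
$A$ such that
\begin{equation}\label{eq:model}
 e^{tA}\Phi(M)=\Phi(M)\quad(t\in\R),\qquad
 (e^{A})_\#\Phi_\#\mu=\Phi_\#\nu .
\end{equation}
\end{definition}

Given such a model, put $S_t=\Phi^{-1}e^{tA}\Phi$ and
$\rho_t=\mathcal P_t\mu$. Then $\rho_1=\nu$, and for every step size $\tau$,
\[
 \mathcal K_\tau\Phi=e^{\tau A}\Phi,\qquad
 \mathcal P_\tau\rho_t=\rho_{t+\tau}.
\]
Thus EDMD has zero residual, and the density-level PFOM objectives vanish along
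$(\rho_t)$. A sample is produced by encoding noise, multiplying by $e^A$, and
decoding. It is essential that one dictionary serves both laws, since with two
dictionaries the question reduces to Moser's theorem.

Necessarily $K\ge d$. Exchanging $\mu$ and $\nu$ replaces $A$ by $-A$. The
problem is unchanged when both densities are pulled back by the same
diffeomorphism, and we often do this without changing notation.

\subsection{Classical Tools}

A \emph{ball} is a smoothly embedded closed $d$-ball.

\smallskip\noindent
\textbf{(T1) Moser's method} \citep{moser}. Suppose $\rho_t=\rho_0+te$ is
positive for $0\le t\le1$ and $\dv J=e$. The time-one map $\psi$ of the field
$-J/\rho_t$ satisfies $\psi^*\rho_1=\rho_0$ wherever it is defined. On a
connected manifold, if $e$ has compact support and zero integral, then $J$ and
$\psi$ can be taken compactly supported.

\smallskip\noindent
\textbf{(T2) The disc theorem} \citep{palais}. Two embeddings of a ball in a
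connected $d$-manifold, equally oriented if the manifold is orientable, differ
by a compactly supported diffeomorphism. Hence the shell between two strictly
nested balls is diffeomorphic to $S^{d-1}\times[0,1]$. If $d\ge2$, a compactly
supported diffeomorphism can move finitely many disjoint balls or closed discs
into prescribed nonempty open sets.

\smallskip\noindent
\textbf{(T3) Analytic approximation} \citep{whitney}. Analytic maps on $\R^d$
are dense among smooth maps in the \emph{fine} $C^k$ topology, in which the
derivatives of the error up to order $k$ are bounded by an arbitrary positive
continuous function. The $k$-jet at one point can be kept fixed, by adding a
small combination of analytic approximants of finitely many bump functions.

\smallskip\noindent
\textbf{(T4) Circle diffeomorphisms} \citep{herman,yoccoz}. Call a smooth
diffeomorphism $f$ of $\R$ with $f(t+1)=f(t)+1$ a \emph{lift}. Let $\alpha$ be
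Diophantine, for instance $\alpha=\sqrt2$. Every lift with translation number
$\alpha$ has the form $h^{-1}(h+\alpha)$ for a unique lift $h$ with
$\int_0^1(h(t)-t)\,\dd t=0$. Moreover, every lift $f$ that is $C^\infty$-close
to $t+\alpha$ can be written as
\begin{equation}\label{eq:kam}
 f=\gamma+h^{-1}(h+\alpha),
\end{equation}
with $\gamma\in\R$ near $0$ and $h$ normalized and near the identity. The pair
$(\gamma,h)$ depends smoothly on any parameters on which $f$ depends smoothly
\citep[see also][]{bost}.

\section{Exact Koopman Models}\label{sec:main}

We first explain why the transport has to be designed together with the
dictionary. We then build models from dilations on $\R^d$ and from rotations on
compact manifolds, and finish with the classification.

\subsection{Why Not Linearize a Given Generator?}\label{sec:why}

Let $\mu=\mathcal N(0,I)$, and let $\nu$ be the equal mixture of
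$\mathcal N(\pm me_1,v^2I)$, with $0<v<1$ and $m$ large. Optimal transport and
flow matching both give the map
\[
 T(z)=(T_1(z_1),vz_2,\dots,vz_d),
\]
where $T_1$ is increasing, odd and analytic, $T_1'(0)>1$, and $T_1(x)/x\to v$ at
infinity. So $T$ has finitely many fixed points, at least three, and every
forward orbit converges to one of them.

Suppose $\Phi\circ T=L\Phi$ for a matrix $L$ and a continuous injective $\Phi$.
On the span of $\Phi(\R^d)$, the powers $L^n$ converge to a linear map $P$. The
continuous map $P\Phi$ then takes finitely many values and at least three, which
is impossible. This is the obstruction of \citet{liu}. When $d=1$, the time-one
map of any flow carrying $\mu$ to $\nu$ must be $T_1$, so no exact model exists.
When $d\ge2$, other transports are available.

\subsection{Dilation-Based Models on Euclidean Space}

The aim is a transport with a single, globally repelling fixed point. We begin
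with the nested sets that it will map onto one another.

\begin{lemma}\label{lem:balls}
Let $M=\R^d$ with $d\ge2$, and suppose $\{\nu>\mu\}$ is unbounded. Every ball
$N_1$ with $\sigma(N_1)>0$ begins a sequence of balls with
\[
 N_k\subset\operatorname{int}N_{k+1},\qquad \bigcup_kN_k=\R^d,\qquad
 \nu(N_{k+1})=\mu(N_k).
\]
\end{lemma}

\begin{proof}
Let $N$ be a ball with $\sigma(N)>0$, and let $D$ be any round ball containing
$N$ in its interior. We first find a ball $N'\supset D$ with $\sigma(N')>0$.
Choose a round ball $D_-\subset\{\sigma<0\}$ disjoint from $D$, and write
$\sigma(D_-)=-3b$. Choose a round ball $D'$ containing $D\cup D_-$ in its
interior, with $|\sigma|(\R^d\setminus D')<b$. Join $D_-$ to $\partial D'$ by a
segment missing $D$, and remove from $D'$ a thin regular neighborhood of $D_-$
and this segment. What remains is a ball $N'\supset D$. If the neighborhood is
thin enough, then $\sigma(\R^d\setminus N')<-b$, so $\sigma(N')>b$.

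Next we join $N$ to $N'$ through balls of positive $\sigma$-mass. Identify the
shell between them with $S^{d-1}\times[0,1]$, and fix
$0<\varepsilon<\min\{\sigma(N),\sigma(N')\}$. Choose finitely many disjoint
balls in the open shell, on each of which $\sigma$ has a strict sign, that carry
all but $\varepsilon$ of the $|\sigma|$-mass of the shell. By (T2) we can change
the identification so that the positive balls lie below height $1/2$ and the
negative balls above it. Let $N(t)$ be the union of $N$ and the points of height
at most $t$. Then
\[
 \sigma(N(t))\ge
 \begin{cases}
 \sigma(N)-\varepsilon>0,&t\le1/2,\\
 \sigma(N')-\varepsilon>0,&t\ge1/2.
 \end{cases}
\]

Repeat this with larger and larger $D$. We obtain strictly nested balls $N(t)$,
$1\le t<\infty$, that start at $N_1$ and exhaust $\R^d$. Their masses are
continuous in $t$, and $\sigma(N(t))>0$. Put $t_1=1$ and define $t_{k+1}$ by
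$\nu(N(t_{k+1}))=\mu(N(t_k))$. This sequence is strictly increasing. A finite
limit $t$ would satisfy $\sigma(N(t))=0$, so $t_k\to\infty$. Take $N_k=N(t_k)$.
\end{proof}

\begin{theorem}[$d$ observables suffice]\label{thm:euclid}
Let $M=\R^d$ with $d\ge2$.
\begin{enumerate}
\item[(a)] Suppose $\{\nu>\mu\}$ is unbounded. Let $A$ be any real $d\times d$
matrix whose eigenvalues have positive real parts, and suppose
$e^{\tr A}=\mu(p)/\nu(p)$ at a point $p$ where $\nabla(\mu/\nu)\ne0$. Then
$(\Phi,A)$ is an exact Koopman model for some diffeomorphism $\Phi$ of $\R^d$
with $\Phi(p)=0$.
\item[(b)] Conversely, let $(\Phi,A)$ be an exact model with $\Phi$ a
diffeomorphism of $\R^d$. Then $e^{\tr A}$ is the value of $\mu/\nu$ at
$\Phi^{-1}(0)$. If some eigenvalue of $A$ has positive real part, then
$\{\nu>\mu\}$ is unbounded. If $\nu>\mu$ outside a compact set, then all
eigenvalues have positive real parts.
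\item[(c)] There is an exact model $(\Phi,aI)$ with $\Phi$ a diffeomorphism of
$\R^d$ and $a\ne0$ if and only if $\{\mu\ne\nu\}$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} Write $L=e^A$.

\emph{Step 1: a linear model near $p$.} The function
$z_1=\log(\nu/\mu)+\tr A$ vanishes at $p$ and has nonzero gradient there.
Complete it to coordinates $z$ centered at $p$, and let $m$ be the density of
$\mu$ in these coordinates. Since $L^{-1}-I$ is invertible, some linear form
$\ell$ satisfies $\ell(L^{-1}z)-\ell(z)=z_1$. Replace $z_2$ by the coordinate
$\tilde z_2$ defined by
\[
 \int_0^{\tilde z_2}e^{\ell(z_1,u,z_3,\dots)}\,\dd u
 =\int_0^{z_2}m(z_1,u,z_3,\dots)\,\dd u .
\]
In the new chart $\mu=e^{\ell(z)}\dd z$. Hence, near the origin,
\begin{equation}\label{eq:local}
 L_\#\mu=e^{-\tr A+\ell(L^{-1}z)}\dd z=e^{z_1-\tr A}\mu=\nu .
\end{equation}

\emph{Step 2: matching the masses of shells.} Let $B_0$ be a small centered
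ellipsoid on whose boundary $Az$ points strictly outward, and put $B_k=L^kB_0$.
Let $N_0,N_1$ be the images of $B_0,B_1$ under the chart. By \eqref{eq:local},
$\nu(N_1)=\mu(N_0)<\mu(N_1)$. So Lemma~\ref{lem:balls} supplies $N_2,N_3,\dots$.

The chart near $B_1$ extends to a diffeomorphism of $\R^d$ taking each $B_k$ to
$N_k$. Indeed, once it is defined near $B_k$, parametrize $N_{k+1}$ by $B_{k+1}$
with the same orientation. By (T2), this parametrization can be changed in the
interior so that it agrees with the previous map near $B_k$. In the resulting
global coordinates, $e=L^*\nu-\mu$ vanishes near $B_0$, and
\[
 \int_{B_k}e=\nu(B_{k+1})-\mu(B_k)=0\qquad(k\ge0).
\]

\emph{Step 3: matching the densities.} Write $z=e^{\theta A}\xi$ with
$\theta\in\R$ and $\xi\in\partial B_0\cong S^{d-1}$. Express densities relative
to $\dd\theta\,\dd\xi$, where $\dd\xi$ is the round probability measure. Put
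$\bar e(\theta)=\int e\,\dd\xi$ and
\[
 J=\Bigl(\int_{-\infty}^{\theta}\bar e\Bigr)\partial_\theta
   +\nabla_\xi\Delta_\xi^{-1}(e-\bar e).
\]
The inverse Laplacian is defined because the sphere is connected. We have
$\dv J=e$. The field $J$ vanishes near $B_0$ and is tangent to each
$\partial B_k$. The flow in (T1) therefore preserves each compact set $B_k$, and
it gives a diffeomorphism $\psi$ with $\psi^*L^*\nu=\mu$. The map
$T=L\circ\psi$ satisfies
\[
 T_\#\mu=\nu,\qquad T(B_k)=B_{k+1},\qquad T=L\ \text{ near }B_0 .
\]

\emph{Step 4: the dictionary.} We extend the local linearization along orbits,
as in \citet{lan}. Define $\Phi=L^nT^{-n}$ on $B_n$. These definitions agree
because $T^{-n}(B_n)=B_0$ and $LT^{-1}$ is the identity on $B_0$. Each maps
$B_n$ diffeomorphically onto itself, so $\Phi$ is a diffeomorphism of $\R^d$. It
satisfies $\Phi\circ T=L\Phi$, which gives \eqref{eq:model}.

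\textbf{(b)} Work in the coordinates $\Phi$. Evaluating $L_\#\mu=\nu$ at the
origin gives the first claim. Let $\zeta$ be a nonzero complex-valued linear
form with $\zeta(Az)=\lambda\zeta(z)$. For every $r>0$,
\[
 \nu\{|\zeta|\ge r\}=\mu\{|\zeta|\ge re^{-\operatorname{Re}\lambda}\}.
\]
This exceeds $\mu\{|\zeta|\ge r\}$ if and only if
$\operatorname{Re}\lambda>0$. The set $\{|\zeta|\ge r\}$ misses any given
compact set when $r$ is large, and the other two claims follow.

\textbf{(c)} Necessity follows from (b) and the symmetry between $\mu$ and
$\nu$. For sufficiency, we may assume by the same symmetry that $\{\nu>\mu\}$ is
unbounded. The range of $\mu/\nu$ contains an interval around $1$, so by Sard's
theorem it contains a regular value $e^{da}>1$. Apply (a) with $A=aI$.
\end{proof}

\begin{remark}[The spectrum is not identifiable]
Suppose $\nu>\mu$ near infinity. Parts (a) and (b) then describe all matrices
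that occur with a diffeomorphic dictionary, apart from the null set of traces
that correspond to critical values of $\mu/\nu$. The data restrict these
matrices only through the trace. In particular, the eigenvalues of an exact
model need not reflect the modes of the data.
\end{remark}

\subsection{Analytic Dictionaries}

The preceding construction uses cutoff functions. They can be removed, because a
globally repelling fixed point survives fine perturbations of the transport.

\begin{theorem}[Two analytic densities form a scale family]\label{thm:analytic}
Let $\mu\ne\nu$ be positive analytic probability densities on $\R^d$, $d\ge2$.
There are an analytic diffeomorphism $\Phi$ of $\R^d$ and a number $\lambda>0$
such that
\[
 X\sim\mu\quad\Longrightarrow\quad\Phi^{-1}\bigl(\lambda\Phi(X)\bigr)\sim\nu .
\]
\end{theorem}

\begin{proof}
By analyticity $\{\mu\ne\nu\}$ is unbounded. After exchanging the densities if
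necessary, Theorem~\ref{thm:euclid} gives a smooth transport
$T=\Phi_0^{-1}\lambda\Phi_0$ with $\lambda>1$ and fixed point $p$. We show that
$T$ is a fine $C^1$ limit of analytic transports with the same $1$-jet at $p$.

\emph{Step 1: approximation.} By (T3), choose an analytic map $T'$ finely
$C^2$-close to $T$, with the same $1$-jet at $p$. It is a diffeomorphism,
because diffeomorphisms form a finely $C^1$-open set. The error
$e=T'^*\nu-\mu$ is analytic, has zero integral, and vanishes at $p$. It can be
made as small as we wish in the fine $C^1$ topology.

\emph{Step 2: a small smooth primitive.} Let $(\chi_n)_{n\ge0}$ be a partition
of unity subordinate to the connected sets $O_n=\{n-1<|z|<n+1\}$. For $n\ge1$
fix a bump function $\eta_n$ of integral one in $O_{n-1}\cap O_n$, and put
$\eta_0=0$. Let $r_n=\sum_{j\ge n}\int\chi_je$, so that $r_0=0$. The functions
\[
 e_n=\chi_ne-r_n\eta_n+r_{n+1}\eta_{n+1}
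\]
sum to $e$. Each has zero integral and is supported in a fixed compact subset of
$O_n$. The compactly supported Poincar\'e lemma gives fields $J_n$ supported in
$O_n$ with $\dv J_n=e_n$ and $\|J_n\|_{C^1}\le C_n\|e_n\|_{C^1}$. The constants
$C_n$ do not depend on $e$, and $e_n$ depends only on the values of $e$ on
$\{|z|>n-1\}$. So $J=\sum J_n$ is finely $C^1$-small when $e$ is sufficiently
so.

Since $\tr DJ(p)=e(p)=0$ and $d\ge2$, some small compactly supported
divergence-free field has the same $1$-jet as $J$ at $p$. After subtracting it,
we may assume that this jet is zero.

\emph{Step 3: a small analytic primitive.} The field
$J^0=(\int_0^{z_1}e\,\dd z_1,0,\dots,0)$ is analytic and has divergence $e$.
Hence $J_i=J^0_i+\sum_j\partial_j\beta_{ij}$ for a smooth antisymmetric matrix
field $\beta$. Replace $\beta$ by a finely $C^2$-close analytic antisymmetric
field with the same $2$-jet at $p$. Then $J$ becomes analytic. It remains finely
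$C^1$-small, with divergence $e$ and zero $1$-jet at $p$.

Now (T1) gives an analytic diffeomorphism $\psi$ with $\psi^*(\mu+e)=\mu$. It is
finely $C^1$-close to the identity and has the same $1$-jet as the identity at
$p$. Thus $\tilde T=T'\circ\psi$ is the desired analytic transport.

\emph{Step 4: linearization.} Take $\tilde T$ so close to $T$ that, in the
coordinates $\Phi_0$, we have $\|D\tilde T-\lambda I\|<(\lambda-1)/2$
everywhere. In those coordinates $|\tilde Tz|\ge\frac{\lambda+1}2|z|$, so every
backward orbit converges to $p$.

Return to the original analytic coordinates. We have
$\tilde T^{-1}(z)-p=\lambda^{-1}(z-p)+O(|z-p|^2)$. The classical
Koenigs--Poincar\'e limit
\[
 \Phi(z)=\lim_{n\to\infty}\lambda^n\bigl(\tilde T^{-n}(z)-p\bigr)
\]
therefore converges uniformly on a complex neighborhood of $p$. Indeed,
successive terms differ by $O(\lambda^n\kappa^{2n})$ for a fixed
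$\kappa\in(\lambda^{-1},\lambda^{-1/2})$. The limit satisfies $D\Phi(p)=I$ and
$\Phi\circ\tilde T=\lambda\Phi$. Since all backward orbits approach $p$, this
identity makes $\Phi$ an injective analytic local diffeomorphism on all of
$\R^d$. Its image contains a neighborhood of $0$ and is invariant under
multiplication by $\lambda$, so the image is $\R^d$.
\end{proof}

\subsection{Rotation-Based Models on Compact Manifolds}

In this subsection $M$ is compact. Let $(R_t)_{t\in\R/\Z}$ be a smooth circle
action with fixed set $F$ and an invariant smooth positive density $\omega$.
Write $\bar f(z)=\int_0^1f(R_tz)\,\dd t$ for the orbit average of a function.
The key hypothesis is
\begin{equation}\label{eq:H}
 \mu=\nu\quad\text{and}\quad \dd(\mu/\nu)\ne0
 \qquad\text{at every point of }F .
\end{equation}
It holds trivially when $F$ is empty. We first deform the orbits until each
carries equal amounts of $\mu$ and $\nu$, and then solve a one-dimensional
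problem on each orbit.

A \emph{section} is a closed $(d-1)$-disc transverse to the orbits.

\begin{lemma}\label{lem:sections}
Let $Y\subset M\setminus F$ be compact and invariant, and let $O$ be an open set
meeting every orbit in $Y$. Given finitely many sections, there are finitely
many further sections in $O$, disjoint from them and from each other, whose
interiors meet every orbit in $Y$. They can be taken arbitrarily small and
centered in $Y$.
\end{lemma}

\begin{proof}
By compactness, the interiors of finitely many sections $D\subset O$ meet all
orbits in $Y$. Treat these one at a time. An orbit meets each section chosen so
far in a finite set. So each point of $D\cap Y$ is the center of a small disc,
in a slight enlargement of $D$, that misses all those sections after being
pushed along the action for a suitable short time. The interiors of finitely
many such discs cover $D\cap Y$. Perturb their times to be distinct. The pushed
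discs are then disjoint, and we use them in place of $D$.
\end{proof}

\begin{lemma}[Balancing the orbits]\label{lem:balance}
Under \eqref{eq:H}, there is a diffeomorphism $\Psi$ such that the function
$\Psi^*\sigma/\omega$ has zero average on every orbit.
\end{lemma}

\begin{proof}
Write $\sigma=s\omega$. There is nothing to prove if $\sigma=0$, or if $d=1$,
when the action is transitive. So assume $\sigma\ne0$ and $d\ge2$.

\emph{Step 1: near the fixed set.} Suppose $F\ne\emptyset$. By \eqref{eq:H} the
action is nontrivial, so the components of $F$ are submanifolds of codimension
at least two. Identify a neighborhood of $F$ equivariantly with a disc bundle in
the normal bundle $V$. The circle acts orthogonally on the fibers and fixes no
nonzero vector. By \eqref{eq:H}, $\ell=\dd s|_V$ is a nonzero linear form on
each fiber. Along each orbit, $\ell$ is a trigonometric polynomial without
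constant term, whose degree is at most some fixed $n_0$.

Apply Lemma~\ref{lem:sections} twice to a sphere bundle. Take a smooth function
that is positive on the first family of sections and vanishes near the second.
Its restriction to an orbit of the sphere bundle is nonzero and vanishes on an
interval, so it is not a trigonometric polynomial. Remove its Fourier modes of
order at most $n_0$ along the action. This gives a smooth function $q$ on the
unit sphere bundle that does not vanish identically on any orbit. Put
\[
 s_0(w)=\ell(w)+e^{-1/|w|}\,q(w/|w|),\qquad w\in V .
\]
Then $s_0$ is smooth and $\bar s_0=0$. The two terms have disjoint frequencies,
so $s_0$ takes both signs on every orbit outside $F$.

We claim that $s\omega$ and $s_0\omega$ are diffeomorphic near $F$. This is a
relative version of the normal form of \citet{martinet}. Split $V=V'\oplus\R$,
where $V'=\ker\ell$ has rank $k\ge1$ and the last coordinate is $\ell$.
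Replacing that coordinate by $s$, or by $s_0$, defines local diffeomorphisms
tangent to the identity along $F$. They turn the two signed densities into
$\ell\omega_1$ and $\ell\omega_0$, where $\omega_0,\omega_1$ are positive and
agree on $F$. Let $e$ be the density of $\omega_1-\omega_0$ relative to a volume
that is translation invariant in the fibers. Then $e$ is the divergence of
\[
 J=w'\int_0^1e(tw')\,t^{k-1}\dd t,\qquad w'\in V',
\]
where the other variables are held fixed. This field is tangent to the levels of
$\ell$, and its $1$-jet vanishes on $F$. So (T1) proves the claim, with a map
tangent to the identity along $F$. By the uniqueness of tubular neighborhoods,
the germ of this map extends to a diffeomorphism of $M$.

We may therefore assume that $s=s_0$ and $\dd s\ne0$ near $\bar U$, where $U$ is
an invariant open tubular neighborhood of $F$. If $F=\emptyset$, put
$U=\emptyset$. Fix an invariant smooth function $0\le\vartheta\le1$ that
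vanishes near $F$ and equals $1$ outside $U$. Then $(1-\vartheta)s$ has zero
orbit averages.

\emph{Step 2: spreading the two signs.} Only finitely many components of
$\{s\ne0\}$ meet $\bar U$, and none is contained in $\bar U$, because $s$ has no
critical point there. Let $\Omega^\pm$ be a finite nonempty union of components
of $\{\pm s>0\}$ that includes all those meeting $\bar U$. Let $b>0$ be the
least $\vartheta|\sigma|$-mass of a component of $\Omega^+\cup\Omega^-$. Extend
these components to a finite list $C_1,\dots,C_n$ of components of $\{s\ne0\}$
that carries all but $b/10$ of $|\sigma|$.

We claim that, after pulling back by a diffeomorphism supported in
$M\setminus\bar U$,
\begin{equation}\label{eq:spread}
 \begin{gathered}
 \text{each of $\Omega^+,\Omega^-$ meets every orbit outside $F$,}\\
 \text{and some orbit meets all the $C_i$.}
 \end{gathered}
\end{equation}
The orbits in $\bar U\setminus F$ already meet both sets. By
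Lemma~\ref{lem:sections}, there are disjoint small sections centered on
$\partial U$, one family in $\Omega^+$ and one in $\Omega^-$, such that each
family meets every orbit in an invariant open neighborhood $U'$ of $\partial U$.
Let $Z$ be their union. They are transverse to $\partial U$ and meet
$M\setminus U$ in disjoint half-discs. Since $F$ has codimension at least two,
$W=M\setminus(\bar U\cup Z)$ is connected.

By the same lemma, choose two further families of sections in $W$, each meeting
every orbit in $M\setminus(U\cup U')$. Choose also $n$ sections in $W$ centered
on a single orbit, keeping all sections disjoint. By (T2), a compactly supported
diffeomorphism of $W$ sends the two families into $\Omega^+$ and $\Omega^-$
respectively, and the $i$th extra section into $C_i$. Pulling back by it gives
\eqref{eq:spread} and preserves the masses above.

\emph{Step 3: redistributing mass within the components.} Choose a smooth
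function $0\le\chi<1$, compactly supported in $\bigcup C_i$, with
$\int(1-\chi)\vartheta|s|\,\omega<b/5$. Put
\[
 b_i=\int_{C_i}\chi\vartheta|s|\,\omega,\qquad
 r=\overline{(1-\chi)\vartheta s}.
\]
Then $b_i>4b/5$ for the components of $\Omega^\pm$. Also $r$ vanishes near $F$,
and $\int|r|\,\omega<b/5$. Choose an invariant smooth function $E\ge|r|$,
vanishing near $F$, with $\int E\,\omega<b/5$.

Suppose an open set $O$ meets every orbit in the support of an invariant smooth
function $f\ge0$. Then $f$ is the orbit average of a smooth nonnegative function
compactly supported in $O$. Indeed, take $f\beta/\bar\beta$, where $\beta\ge0$
is compactly supported in $O$ and $\bar\beta>0$ on the support of $f$. By
\eqref{eq:spread}, we obtain smooth nonnegative functions $g^\pm$ and $g_i$,
compactly supported in $\Omega^\pm$ and $C_i$ respectively, with
\[
 \overline{g^+}=E,\qquad \overline{g^-}=E+r,\qquad \bar g_i=f_0 .
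\]
Here $f_0\ge0$ is one invariant function of integral one, supported near the
orbit that meets all the $C_i$.

The numbers $c_i=b_i-\int_{C_i}(g^++g^-)\,\omega$ are nonnegative, because each
of $g^\pm$ has integral less than $2b/5$. Let $\epsilon_i$ be the sign of $s$ on
$C_i$, and define
\[
 \tilde s=(1-\chi\vartheta)s+g^+-g^-+\sum_i\epsilon_ic_ig_i .
\]
On each $C_i$, the function $\tilde s$ has the same strict sign as $s$, and
$\tilde s-s$ has compact support and zero integral. Elsewhere $\tilde s=s$.
Applying (T1) to $|s|\omega$ and $|\tilde s|\omega$ on each $C_i$ gives a
diffeomorphism $\Psi$ with $\Psi^*(s\omega)=\tilde s\omega$.

Finally, the orbit average of $\tilde s$ is
\[
 r+E-(E+r)+\sum_i\epsilon_ic_if_0=\Bigl(\sum_i\epsilon_ic_i\Bigr)f_0 .
\]
Its integral equals $\int s\,\omega=0$, so it vanishes.
\end{proof}

\begin{theorem}[Criterion on compact manifolds]\label{thm:compact}
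Let $M$ be compact.
\begin{enumerate}
\item[(a)] If a circle action satisfies \eqref{eq:H} and $\alpha$ is
Diophantine, then some diffeomorphism $H$ satisfies
$(R_\alpha)_\#H_\#\mu=H_\#\nu$.
\item[(b)] Suppose $1$ is a regular value of $\mu/\nu$. An exact Koopman model
exists if and only if some smooth circle action on $M$ has all its fixed points
in $\{\mu=\nu\}$. The least size of a model is the least dimension of a real
representation of the circle in which $M$, with such an action, embeds
equivariantly.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} By Lemma~\ref{lem:balance} we may assume that $\mu=f\omega$ and
$\nu=g\omega$ with $\bar f=\bar g$. Replacing $\omega$ by $\bar f\omega$, we may
assume $\bar f=\bar g=1$. For $z\in M$ and $c\in\R$, define the lifts
\[
 P_z(t)=\int_0^tf(R_uz)\,\dd u,\quad
 Q_z(t)=\int_0^tg(R_uz)\,\dd u,\quad
 T_{z,c}=Q_z^{-1}(P_z+c).
\]
They depend smoothly on $(z,c)$, including at fixed points of the action. The
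translation number of $T_{z,c}$ is continuous and nondecreasing in $c$, has
range $\R$, and takes each irrational value only once. Let $c(z)$ be the
parameter at which it equals $\alpha$, and put $T_z=T_{z,c(z)}$. By (T4), there
is a unique normalized lift $h_z$ with $h_z\circ T_z=h_z+\alpha$.

To see that $c(z)$ and $h_z$ are smooth near a point $z_0$, apply \eqref{eq:kam}
to $k_{z,c}=h_{z_0}\circ T_{z,c}\circ h_{z_0}^{-1}$. Differentiate in $c$ at
$(z_0,c(z_0))$ and integrate over a period. This gives
\[
 \partial_c\gamma=\int_0^1\partial_ck_{z,c}(t)\,\dd t>0 .
\]
So the equation $\gamma(z,c)=0$ defines a smooth function of $z$, which equals
$c(z)$ by uniqueness. The conjugacy in \eqref{eq:kam}, composed with $h_{z_0}$
and normalized, is then $h_z$. Hence $h_z$ is smooth in $z$.

We have $P_{R_uz}(t)=P_z(t+u)-P_z(u)$, and likewise for $Q$. Uniqueness
therefore gives
\begin{equation}\label{eq:equiv}
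 T_{R_uz}(t)=T_z(t+u)-u,\qquad h_{R_uz}(t)=h_z(t+u)-u .
\end{equation}
Define $T(z)=R_{T_z(0)}z$ and $H(z)=R_{h_z(0)}z$. By \eqref{eq:equiv},
$H(R_uz)=R_{h_z(u)}z$. It follows that $H$ is a diffeomorphism, with inverse
$z\mapsto R_{h_z^{-1}(0)}z$, and that $H\circ T=R_\alpha\circ H$.

A map $z\mapsto R_{\theta(z)}z$ has Jacobian
$1+\partial_u\theta(R_uz)|_{u=0}$ relative to $\omega$. For $T$ this equals
$T_z'(0)$, by \eqref{eq:equiv}. Differentiating $Q_z\circ T_z=P_z+c(z)$ at $0$
gives $g(Tz)T_z'(0)=f(z)$. Thus $T_\#\mu=\nu$, which proves (a).

\textbf{(b)} Suppose such an action exists. It satisfies \eqref{eq:H}. By
\citet{mostow}, there are an embedding $\iota\colon M\to\R^K$ and a
skew-symmetric matrix $B$ with $\iota\circ R_t=e^{tB}\iota$. For any such
embedding, (a) shows that $(\iota\circ H,\alpha B)$ is an exact model of size
$K$.

Conversely, let $(\Phi,A)$ be an exact model. This direction does not need the
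regularity assumption, and it starts from the observation of \citet{kvalheim}.
Restrict $A$ to the span of $\Phi(M)$. The matrices $e^{tA}$ preserve a compact
spanning set, so their closure is a torus $G$, which acts smoothly on $M$. Fix a
$G$-invariant Riemannian metric. By \eqref{eq:model}, every $G$-invariant Borel
set has zero $\sigma$-mass. In particular, metric balls about a fixed point $p$
of $G$ satisfy
\begin{equation}\label{eq:zero}
 \sigma(B(p,\delta))=0\qquad(\delta>0).
\end{equation}
So $\mu(p)=\nu(p)$. Choose an integral vector in the Lie algebra of $G$ on which
no nonzero weight of the representation vanishes. It generates a circle action
with the same fixed points as $G$, and $\Phi$ is equivariant for it.
\end{proof}

\begin{remark}[Three snapshots are too many]
No analogue of (a) holds for three arbitrary densities, even if each step has
its own matrix. The linear maps preserving a compact spanning set $\Phi(M)$ form
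a compact group, so they preserve a smooth volume. Densities related by such
maps have equal $L^2$ norms relative to that volume. By strict convexity, this
excludes the snapshots $\mu$, $(\mu+\nu)/2$, $\nu$ whenever $\mu\ne\nu$.
\end{remark}

\subsection{Which State Spaces Are Universal?}

\begin{theorem}[Classification]\label{thm:universal}
Every pair of smooth positive probability densities on $M$ has an exact Koopman
model if and only if $M$ is compact and carries a smooth circle action without
fixed points. In that case, one skew-symmetric matrix $A$ serves all pairs.

If $M$ is noncompact, then for every $\mu$ there is a $\nu$, equal to $\mu$
outside a ball, with the following property. For no $K$ are there a topological
embedding $\Phi\colon M\to\R^K$ and a matrix $L$ such that $L\Phi(M)=\Phi(M)$
and $L_\#\Phi_\#\mu=\Phi_\#\nu$.
\end{theorem}

\begin{proof}
\textbf{If.} An action without fixed points satisfies \eqref{eq:H} for every
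pair. The models $(\iota\circ H,\alpha B)$ constructed above all have the same
matrix.

\textbf{Only if, for compact $M$.} Let $\Sigma$ be a small coordinate sphere,
and let $t$ be the signed distance to it. Choose a pair for which $\sigma$
vanishes exactly on $\Sigma$ and is, near $\Sigma$, a small positive multiple of
\[
 e^{-1/t}\quad(t>0),\qquad -e^{-1/t^2}\quad(t<0).
\]
The total integral can be made zero away from $\Sigma$. Suppose this pair has an
exact model, and let $G$ be its torus. A fixed point $p$ of $G$ would lie on
$\Sigma$. For small $\delta$ and some constants $c,C>0$, we would then have
\[
 \sigma(B(p,\delta))\ge c\,\delta^de^{-C/\delta}-Ce^{-c/\delta^2}>0,
\]
contradicting \eqref{eq:zero}. So $G$ has no fixed point, and neither does the
circle action chosen in the proof of Theorem~\ref{thm:compact}.

\textbf{Noncompact $M$.} In a coordinate chart, choose a small smooth $\sigma$
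of integral zero that is positive on $\{|z|<1\}$, negative on $\{1<|z|<2\}$, and
zero elsewhere. Put $\nu=\mu-\sigma$ and $C=\{|z|\le2\}$. Suppose $\Phi$ and $L$
exist. Identify $M$ with its image, which we may assume spans $\R^K$. Then $L$
is invertible.

\emph{Step 1: $L$ lies in a compact group that preserves $M$.} Consider the
points whose forward orbit avoids $C$. The map $L$ sends this set into itself,
and $\mu(LS)=\nu(LS)=\mu(S)$ for each of its Borel subsets $S$. By Poincar\'e
recurrence, almost all of its points are recurrent. Since $L$ and $L^{-1}$
preserve null sets, almost every point of $M$ either visits $C$ infinitely often
or is recurrent. The same argument applies to $L^{-1}$.

So for almost every $z\in M$, the vectors $L^nz$ are bounded along a sequence
$n\to+\infty$ and along a sequence $n\to-\infty$. By the Jordan form, $z$ lies
in the complex span of the eigenvectors whose eigenvalues have modulus one. Such
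$z$ are dense in $M$, so these eigenvectors span $\mathbb C^K$. Hence the
closure $G$ of $\{L^n:n\in\Z\}$ is a compact group.

Since $M$ is locally compact, $\overline M\setminus M$ is closed in $\R^K$. The
closed sets $\overline M$ and $\overline M\setminus M$ are $L$-invariant, hence
$G$-invariant. Thus $G$ preserves $M$.

\emph{Step 2: a compact open subset.} The set $Y=G\cdot\{|z|\le1\}$ is compact
and invariant, so $\sigma(M\setminus Y)=0$. On the open set $M\setminus Y$ we
have $\sigma\le0$, so this set misses $\{\sigma<0\}$. Therefore
$Y\supset\{|z|<2\}$, and $Y=G\cdot\{|z|<2\}$ is open. Since $M$ is connected,
$M=Y$ is compact, a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

\textbf{Gaussian-smoothed data.} Let $q$ be any probability measure on $\R^d$,
$d\ge2$, and let $v>0$. The density $\nu=q*\mathcal N(0,v^2I)$ is positive and
analytic. By Theorem~\ref{thm:analytic}, it is generated exactly from
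$\mathcal N(0,I)$ with $d$ analytic Koopman eigenfunctions. For planar Gaussian
mixtures and two-moon laws with Gaussian noise, the types of benchmark used by
\citet{pfom}, two observables suffice. This includes the mixture of
Section~\ref{sec:why}, whose flow-matching map has no finite linearization.

\textbf{Tori, odd spheres and Lie groups.} The torus $\mathbb T^d$ embeds in
$\R^{d+1}$ as a hypersurface of revolution that misses the axis, and an
odd-dimensional sphere $S^d$ carries the Hopf action. On these spaces every pair
has a model of the optimal size $d+1$, with a fixed matrix. Every compact
connected Lie group of positive dimension, such as $SO(3)$, is also universal.

\textbf{Closed surfaces.} On the torus and the Klein bottle, every pair has an
exact model. On the sphere and the projective plane, rotations have two fixed
points and one fixed point respectively, and these can be moved onto
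$\{\mu=\nu\}$. So every pair for which $1$ is a regular value of $\mu/\nu$ has a
model, although some other pairs do not. A surface of negative Euler
characteristic has no nontrivial circle action, and on it no pair $\mu\ne\nu$
has a model.

\section{Conclusions}\label{sec:concl}

A finite, time-independent dictionary and one constant matrix can generate data
exactly, provided that the transport is chosen together with the dictionary. In
$\R^d$, $d\ge2$, multimodality is no obstacle, and failure can occur only when
the two densities coincide near infinity. On compact manifolds, existence for
generic pairs is decided by circle actions and the position of their fixed
points.

These are existence results. The intermediate densities are produced by the
construction and cannot in general be prescribed. We give no bound on the
derivatives of the dictionary or on the cost of learning it, and such bounds are
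the natural next problem.

\end{document}
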